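# Truthful Distributionally Robust Nash Equilibrium Seeking with Private Data: A Characterization for Strongly Monotone Games with Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Wasserstein distributionally robust games trust self-interested agents to use their true data and risk aversion. We determine exactly when payments can make this a dominant strategy. We consider smooth, strongly monotone games in which the uncertainty is a unit cost of the agent's own decision, and in which samples, penalties and quadratic transport costs are private. With scalar decisions, truthful payments always exist. If instead every group of agents interacts with the rest through at least two dimensions at every interior point, they exist if and only if the nominal game is a weighted potential game or is strategically zero-sum between two teams. A decomposition of the game Jacobian decides all remaining cases. When our criterion fails, even randomized mechanisms cannot be both arbitrarily accurate and arbitrarily close to truthful. Under the same rank condition, we also obtain an analogue of Roberts' theorem for smooth, invertible, non-bossy decision rules.

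**Keywords:** Distributionally robust games, Wasserstein penalties, Nash equilibrium, incentive compatibility, potential games.

## 1. Introduction

### 1.1 Motivation

Wasserstein distributionally robust optimization protects a decision against errors in an estimated distribution (Mohajerin Esfahani and Kuhn, 2018). In a game, each agent has its own samples and its own attitude to such errors. The resulting distributionally robust Nash equilibrium (DRNE) is studied by Pantazis et al. (2023, 2024), and related models by Gangwani and Sinha (2026) and Feik et al. (2026). Building on Sinha et al. (2018), Wang et al. (2025) replace each Wasserstein ball by a penalty. They obtain a gradient algorithm in which every agent keeps its data private and tunes its own penalty.

This privacy creates an incentive problem. A Nash equilibrium rules out profitable changes of one decision while the others stay fixed. An agent that runs the algorithm with altered data or a different penalty also moves the decisions of the others, and it typically gains by doing so. The algorithm then converges to the equilibrium of the wrong game. We ask for which games some protocol, with some system of payments, avoids this.

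The value of misrepresenting one's objective is well known (Fershtman and Judd, 1987; Kolumbus and Nisan, 2022). Malamud and Rostek (2017), Calderone et al. (2023) and Bizzarri (2026) study the distorted outcomes that arise when agents anticipate each other's reactions. On the design side, the payments of Groves (1973) make the minimization of a total cost truthful, also in distributed algorithms (Tanaka et al., 2017). A Nash equilibrium, however, need not minimize any such cost. Kearns et al. (2014) obtain approximate truthfulness in large games where each agent has little influence.

Rochet (1987) showed that a decision rule can be made truthful exactly when it is cyclically monotone. For multidimensional private information this imposes an integrability condition, which Jehiel and Moldovanu (2001) used to prove impossibility results. These works do not identify the games whose equilibria satisfy the condition. The closest structural result is the theorem of Roberts (1979): with unrestricted valuations and at least three outcomes, truthful rules optimize a nonnegatively weighted sum of valuations plus a fixed function. Nath and Sen (2015) extend it to non-bossy rules when each agent has an arbitrary continuous valuation of its own allocation. In our setting the private part of a cost is only a convex quadratic, and the answer is different.

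### 1.2 Main contributions

We work with smooth, strongly monotone games with convex local constraints and costs $g_i(x)+\xi_i^\top x_i$. The functions $g_i$ are public and need not be quadratic. Our contributions are the following.

1. **A complete criterion.** Suppose that samples, penalties and quadratic transport costs are private. Truthful payments exist if and only if, at every interior point, the game Jacobian decomposes along cuts of rank at most one into pieces that are essentially scalar or symmetric up to weights (Theorem 8). In that case one explicit payment works for every ambiguity model with finite convex robust cost, including Wasserstein balls. Otherwise there is a positive lower bound on the sum of the error and the gain from manipulation, even for randomized mechanisms.

2. **Potential and zero-sum games.** Suppose that every cut of the Jacobian has rank at least two, at all interior points or, for analytic costs, at one of them. Then truthful payments exist exactly for weighted potential games and strategically two-team zero-sum games (Theorem 11). For analytic games satisfying an explicit genericity condition, this remains true with the Euclidean transport cost and the scalar penalties of Wang et al. (2025) (Proposition 12).

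3. **Other solution concepts.** Consider unconstrained decision rules that are non-bossy, depend diffeomorphically on the sample means, and satisfy the same rank condition. Such a rule can be made truthful for all penalties and quadratic transport costs if and only if it selects the stationary point of a weighted sum of the private costs plus a fixed function (Theorem 13). Unlike in Roberts' theorem, the weights may have different signs.

## 2. Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ selects $x_i\in X_i\subseteq\mathbb R^{n_i}$ and has the cost

$$f_i(x,\xi_i)=g_i(x)+\xi_i^\top x_i,\qquad \xi_i\in\mathbb R^{n_i}.\tag{1}$$

Put $X=\prod_iX_i\subseteq\mathbb R^n$. Let $P=\operatorname{col}(\nabla_{x_i}g_i)_{i\in\mathcal N}$ be the nominal pseudo-gradient and $\nabla P$ its Jacobian.

**Assumption 1.**

a) Each $X_i$ is closed and convex, with nonempty interior.

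b) Each $g_i$ is $C^3$ on $\mathbb R^n$, and $P$ is $\mu$-strongly monotone on $X$ for some $\mu>0$. □

Agent $i$ privately holds an empirical distribution $\hat{\mathbb P}_i$ with mean $\theta_i$, a penalty $\lambda_i>0$, and a transport cost $c_i(\xi,\hat\xi)=(\xi-\hat\xi)^\top M_i(\xi-\hat\xi)$ with $M_i\succ0$. The matrix $M_i$ is naturally private, since it can itself be fitted to the data (Blanchet et al., 2019). By Lemma 2 of Wang et al. (2025), the Lagrangian robust cost is

$$\mathbb E_{\hat\xi\sim\hat{\mathbb P}_i}\max_{\xi}\big[f_i(x,\xi)-\lambda_ic_i(\xi,\hat\xi)\big]=g_i(x)+v_i(x_i),$$

where

$$v_i(x_i)=\theta_i^\top x_i+\tfrac12x_i^\top R_ix_i,\qquad R_i=(2\lambda_iM_i)^{-1}.\tag{2}$$

We call $v_i$ the *type* of agent $i$, and write $\theta=\operatorname{col}(\theta_i)$ and $R=\operatorname{diag}(R_i)$. We use two kinds of sets of type profiles.

- A *Lagrangian domain* consists of the profiles (2) in which each $\theta_i$ is arbitrary and each $R_i$ lies in a given nonempty open set of positive definite matrices. These open sets may be arbitrarily small.
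- The *full domain* $\mathcal V$ consists of all profiles of convex functions $v_i:\mathbb R^{n_i}\to\mathbb R$. It includes the types $\theta_i^\top x_i+\rho_i\|x_i\|$, which come from Wasserstein balls of radius $\rho_i$.

For $v\in\mathcal V$, the DRNE $x^*(v)$ is the unique $x\in X$ such that

$$P(x)^\top(z-x)+\sum_i\big(v_i(z_i)-v_i(x_i)\big)\ge0\quad\text{for all }z\in X.\tag{3}$$

**Definition 2.** A *mechanism* assigns to each reported profile $v$ a decision $\tilde x(v)\in X$ and payments $p_i(v)$. Both may be random, provided the expectations below exist. It is an *$\varepsilon$-mechanism* on a domain if $\|\mathbb E\tilde x(v)-x^*(v)\|\le\varepsilon$ and

$$\mathbb E\big[(g_i+v_i)(\tilde x(v))+p_i(v)\big]\le\mathbb E\big[(g_i+v_i)(\tilde x(v'))+p_i(v')\big]+\varepsilon\tag{4}$$

for all $i$ and all $v$ and $v'=(v_i',v_{-i})$ in the domain. Payments are *truthful* if (4) holds with $\tilde x=x^*$ and $\varepsilon=0$. □

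Every iterative protocol with transfers defines a mechanism, and an agent can always run the protocol with another type. Our negative results therefore apply to all such protocols. Payments cannot depend on the private realization of $\xi_i$, and they need not balance.

We next define a candidate payment. Fix $i$ and $v_{-i}$. For $x_i\in X_i$, let $y(x_i)$ be the equilibrium of the other agents when the decision of agent $i$ is frozen at $x_i$. Adding the two variational inequalities gives

$$\mu\|y(x_i)-y(x_i')\|\le\|P_{-i}(x_i,y(x_i))-P_{-i}(x_i',y(x_i))\|,$$

so $y$ is locally Lipschitz. Fix $x_i^0\in X_i$ and set

$$\Theta_i(x_i)=P_i(x_i,y(x_i)),\qquad\Phi_i(x_i)=\int_0^1\Theta_i\big(x_i^0+s(x_i-x_i^0)\big)^\top(x_i-x_i^0)\,ds.$$

The candidate payment is

$$p_i(v)=\Phi_i(x_i^*(v))-g_i(x^*(v)).\tag{5}$$

## 3. Truthful Distributionally Robust Nash Equilibrium Seeking

### 3.1 Truthfulness as a reciprocity condition

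In this section, matrices are partitioned into blocks indexed by agents. For sets of agents $I$ and $J$, we write $B_{IJ}$ for the corresponding submatrix. Let $\mathcal D$ be the space of symmetric block-diagonal matrices. For $D\in\mathcal D$, put $G=(B+D)^{-1}$ whenever the inverse exists.

**Definition 3.** The matrix $B$ is *reciprocal* if $G_{ii}$ is symmetric for all $i$ and all $D\in\mathcal D$ for which $G$ exists. □

Since $G$ is rational in $D$, it suffices to check this on a nonempty open subset of $\mathcal D$. Wherever the inverses exist, the Schur complement formula gives

$$G_{ii}^{-1}=B_{ii}+D_i-\Sigma_i,\qquad\Sigma_i=B_{i,-i}(B_{-i,-i}+D_{-i})^{-1}B_{-i,i}.\tag{6}$$

The next result translates the criterion of Rochet (1987) to our setting.

**Proposition 4.** Let Assumption 1 hold and fix a Lagrangian domain. The following are equivalent.

(a) The payments (5) are truthful on $\mathcal V$.

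(b) For every $\varepsilon>0$, there is an $\varepsilon$-mechanism on the Lagrangian domain.

(c) $\nabla P(x)$ is reciprocal for every $x\in\operatorname{int}X$. □

*Proof:* Clearly (a) implies (b).

*(b) implies (c).* Fix $i$, $R_i$ and $v_{-i}$. Take sample means $\theta^1,\dots,\theta^m,\theta^{m+1}=\theta^1$ for agent $i$, and let $x^k$ be its DRNE decision under $\theta^k$. In an $\varepsilon$-mechanism, type $\theta^k$ reporting $\theta^l$ has expected cost $(\theta^k)^\top\bar x^l+q^l$. Here $\|\bar x^l-x^l\|\le\varepsilon$, and $q^l$ does not depend on $k$. Summing (4) over the deviations from $\theta^k$ to $\theta^{k+1}$ yields

$$\sum_{k=1}^m(\theta^k)^\top(x^{k+1}-x^k)\ge-\varepsilon\Big(m+2\sum_{k=1}^m\|\theta^k\|\Big).\tag{7}$$

Under (b), the left side is therefore nonnegative.

Now take $x\in\operatorname{int}X$, an admissible $R$, and $\theta=-P(x)-Rx$. By the inverse function theorem, $x^*$ is $C^2$ near $\theta$, and its Jacobian at $\theta$ is $-(\nabla P(x)+R)^{-1}$. Apply (7) to finer and finer partitions of a small loop around $\theta_i$, in both orientations. This gives $\oint\theta_i^\top dx_i^*=0$. By Stokes' theorem, $[(\nabla P(x)+R)^{-1}]_{ii}$ is symmetric. As $R$ ranges over an open subset of $\mathcal D$, (c) follows.

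*(c) implies (a).* Fix $i$ and $v_{-i}$. We first show that $\Theta_i$ is cyclically monotone. For $j\ne i$, let $\beta_j$ be the reciprocal of the distance to $\mathbb R^{n_j}\setminus X_j$, with $\beta_j=0$ if $X_j=\mathbb R^{n_j}$. This function is convex on $\operatorname{int}X_j$ and tends to infinity at the boundary.

Every convex function on an open convex set can be approximated uniformly by smooth convex functions (Azagra, 2013). For $\delta>0$, choose a smooth convex $v_j^\delta$ on $\operatorname{int}X_j$ within $\delta$ of $v_j+\delta\beta_j$, and extend it by $+\infty$. Define $y^\delta$ and $\Theta_i^\delta$ as before, using these functions.

For $x_i\in\operatorname{int}X_i$, the response $y^\delta(x_i)$ is interior and solves $P_j+\nabla v_j^\delta=0$ for $j\ne i$. By implicit differentiation, the Jacobian of $\Theta_i^\delta$ is the matrix $G_{ii}^{-1}$ in (6), with $B=\nabla P$, $D_j=\nabla^2v_j^\delta\succeq0$ and $D_i=0$. It is symmetric by (c) and positive definite by strong monotonicity. Hence $\Theta_i^\delta$ is the gradient of a convex function on $\operatorname{int}X_i$.

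For each interior $z\in X_{-i}$, the variational inequality for $y^\delta=y^\delta(x_i)$ and strong monotonicity give

$$\mu\|z-y^\delta\|^2\le P_{-i}(x_i,z)^\top(z-y^\delta)+\sum_{j\ne i}\big[v_j(z_j)-v_j(y_j^\delta)+\delta(2+\beta_j(z_j))\big].$$

Thus $y^\delta$ stays bounded as $\delta\to0$. Each limit point satisfies Minty's form of the variational inequality defining $y(x_i)$, first for interior $z$ and then for all $z$ by continuity. So $y^\delta\to y$ and $\Theta_i^\delta\to\Theta_i$ pointwise. It follows that $\Theta_i$ is cyclically monotone on $\operatorname{int}X_i$, and on $X_i$ by continuity.

A cyclically monotone map is a selection of the subdifferential of a convex function (Rockafellar, 1970, Theorem 24.8). Integrating along segments shows that this function equals $\Phi_i$ on $X_i$, up to a constant.

Any report of agent $i$ leads to a profile $(x_i',y(x_i'))$, and under (5) its total cost is $v_i(x_i')+\Phi_i(x_i')$. With $x^*=x^*(v)$, the excess over the truthful cost is at least

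$$v_i(x_i')-v_i(x_i^*)+\Theta_i(x_i^*)^\top(x_i'-x_i^*).$$

This is nonnegative by (3). ■

### 3.2 The structure of reciprocal games

We now determine all reciprocal matrices. A *cut* is an ordered partition $(I,J)$ of the agents into two nonempty sets. Its rank is $\operatorname{rank}B_{IJ}$. The next lemma is a max-flow min-cut statement, in the spirit of Tutte's linking theorem and its cut-rank version (Oum, 2005).

**Lemma 5.** For every cut, $\operatorname{rank}G_{IJ}=\operatorname{rank}B_{IJ}$. For disjoint nonempty sets of agents $S$ and $T$,

$$\max_{D\in\mathcal D}\operatorname{rank}G_{ST}=\min\{\operatorname{rank}B_{IJ}:(I,J)\text{ is a cut},\ S\subseteq I,\ T\subseteq J\}.\quad\square$$

*Proof:* The matrix $B+D$ maps $\{(0,z):B_{IJ}z=0\}$ bijectively onto $\{(0,z):G_{IJ}z=0\}$. This proves the first claim. It also proves "$\le$" in the second claim, and equality when $(S,T)$ is a cut.

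For "$\ge$", let $r$ be the minimum, and use induction on the number of agents outside $S\cup T$. Let $k$ be such an agent, and set

$$Y=(B_{kk}+D_k)^{-1},\qquad B'=B_{-k,-k}-B_{-k,k}YB_{k,-k}.$$

Take a cut $(I,J)$ of the remaining agents with $S\subseteq I$ and $T\subseteq J$. Choose $D_k$ to maximize the rank of $A=B'_{IJ}$, and suppose that this rank is below $r$.

The matrix $[A\ \ B_{Ik}]$ has the same range as $B_{I,J\cup\{k\}}$, whose rank is at least $r$. Hence $\{z:B_{Ik}Yz\in\operatorname{range}A\}$ is a proper subspace. Likewise, $\{z:B_{kJ}^\top Y^\top z\in\operatorname{range}A^\top\}$ is proper. Pick $z$ outside both subspaces, and replace $D_k$ by $D_k+\tau zz^\top$ with small $\tau\ne0$. By the Sherman–Morrison formula, $A$ changes by a nonzero multiple of $(B_{Ik}Yz)(B_{kJ}^\top Y^\top z)^\top$. Its rank increases, a contradiction.

Maximal rank is attained outside a proper algebraic set, so a single $D_k$ gives rank at least $r$ for all these cuts. Since $G_{-k,-k}=(B'+D_{-k})^{-1}$, the induction hypothesis for $B'$ completes the proof. ■

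We call $D$ *generic* if $G$ exists and all the ranks in Lemma 5 are maximal. Such $D$ form an open dense set.

The following decomposition is a matrix version of the split decomposition of Cunningham (1982). Rank-one cuts play a similar role in the study of matrices with equal principal minors (Loewy, 1986).

**Definition 6.** Apply the following steps to $B$, and then to the resulting matrices, for as long as possible.

1. If $B_{IJ}=0$ for some cut, replace $B$ by $B_{II}$ and $B_{JJ}$.
2. Otherwise, if some cut with at least two agents on each side has $B_{IJ}=ab^\top$ and $B_{JI}=cd^\top$, replace $B$ by
$$\begin{pmatrix}B_{II}&a\\d^\top&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}B_{JJ}&c\\b^\top&0\end{pmatrix}.$$
The last coordinate of each matrix belongs to a new scalar agent.

Each new matrix has fewer agents than its parent, so the process ends. The final matrices are *prime factors* of $B$.

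A matrix $B$ is *thin* if, for every $i$, all columns of $B_{i,-i}$ and $B_{-i,i}^\top$ lie on one line through the origin. It is *symmetrizable* if $WB$ is symmetric for some $W=\operatorname{diag}(w_iI_{n_i})$ with nonzero real weights $w_i$. □

**Lemma 7.** For any choice of prime factors, $B$ is reciprocal if and only if its diagonal blocks are symmetric and every prime factor is thin or symmetrizable. □

*Proof:* The expansion $(B+\tau I)^{-1}=\tau^{-1}I-\tau^{-2}B+O(\tau^{-3})$ shows that reciprocity forces symmetric diagonal blocks. We assume this symmetry from now on. It passes to the factors.

For $j\ne i$, the derivative of $G_{ii}$ with respect to $D_j$ in the direction $zz^\top$ is

$$-(G_{ij}z)(G_{ji}^\top z)^\top.\tag{8}$$

*Step 1: $B$ is reciprocal if and only if both matrices that replace it are.* In the first step of Definition 6, this follows from block triangularity. Suppose next that no cut has rank zero, and that $B_{IJ}=ab^\top$ and $B_{JI}=cd^\top$. Then

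$$G_{II}=(B_{II}+D_I-\sigma ad^\top)^{-1},\qquad\sigma=b^\top(B_{JJ}+D_J)^{-1}c.\tag{9}$$

By Lemma 5, all blocks $G_{ij}$ with $i\ne j$ are nonzero for generic $D$. By (8), $G_{II}$ then depends on $D_J$. So the rational function $\sigma$ is not constant, and it takes infinitely many values.

Symmetry of the blocks $G_{ii}$, $i\in I$, is therefore equivalent to symmetry of the diagonal blocks in (9) identically in $(D_I,\sigma)$. This is exactly reciprocity of the first new matrix, where the new agent's entry $\tau$ of $D$ gives $\sigma=1/\tau$. The same argument applies to $J$.

*Step 2: sufficiency.* If $B$ is thin, each $\Sigma_i$ in (6) is a multiple of some $aa^\top$, so it is symmetric. If $WB$ is symmetric, so are $W(B+D)$ and its inverse $GW^{-1}$. In both cases $B$ is reciprocal.

It remains to treat a reciprocal prime matrix $B$ with at least two agents. Fix a generic $D$, so that $G_{ij}\ne0$ for all $i\ne j$.

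*Step 3: opposite blocks are proportional.* Let $U=G_{ij}$ and $V=G_{ji}^\top$. Since (8) is symmetric, $Uz$ and $Vz$ are linearly dependent for every $z$. Exchanging $i$ and $j$ gives the same property for $U^\top$ and $V^\top$.

If $U$ has rank one, the ranges of $V$ and $V^\top$ therefore lie in those of $U$ and $U^\top$. So $V$ is a multiple of $U$.

If $U$ has rank at least two, write $Vz=\kappa(z)Uz$ whenever $Uz\ne0$. When $Uz$ and $Uz'$ are independent, linearity gives $\kappa(z)=\kappa(z+z')=\kappa(z')$. Two dependent nonzero images are both independent of a third one. Hence $\kappa$ is constant.

In both cases,

$$G_{ji}^\top=\kappa_{ij}G_{ij},\qquad\kappa_{ij}\kappa_{ji}=1.\tag{10}$$

*Step 4: either $B$ is thin, or one agent distinguishes all the others.* Suppose that $B_{i,-i}$ and $B_{-i,i}$ have rank one for every $i$. Apply (9) with $I=\{i\}$. Since $\sigma$ is not constant, $ad^\top$ is symmetric. So $B$ is thin.

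Otherwise, label the agents so that $B_{1,-1}$ or $B_{-1,1}$ has rank at least two. We claim that

$$\operatorname{rank}[G_{1j}\ \ G_{1k}]\ge2\quad\text{for all distinct }j,k\ne1.\tag{11}$$

If not, $G_{1j}$ and $G_{1k}$ have the same line as their range. Let $K$ be the set of all $l\ne1$ for which $G_{1l}$ has this range. Then $|K|\ge2$ and $\operatorname{rank}G_{1K}=1$. Lemma 5 gives a cut $(I,J)$ with $1\in I$, $K\subseteq J$ and

$$\operatorname{rank}B_{IJ}=\operatorname{rank}G_{IJ}=1.$$

In particular, $G_{1J}$ has rank one, so $J=K$. By (10), the same argument applies to the blocks $G_{l1}^\top$, and it gives $\operatorname{rank}B_{KI}=1$. As $B$ is prime, we must have $I=\{1\}$. This contradicts the choice of agent 1 and proves (11).

*Step 5: the ratios are consistent.* Take distinct $j,k\ne1$. Differentiate $G_{11}$ with respect to $D_j$ and $D_k$, in the directions $zz^\top$ and $uu^\top$. By (10), the result is $M+\kappa_{1j}\kappa_{jk}\kappa_{k1}M^\top$, where

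$$M=G_{1j}zz^\top G_{jk}uu^\top G_{k1}=\kappa_{1k}(z^\top G_{jk}u)(G_{1j}z)(G_{1k}u)^\top.$$

By (11), $M$ is not symmetric for generic $z$ and $u$. The derivative is symmetric, so $\kappa_{1j}\kappa_{jk}\kappa_{k1}=1$.

Put $w_1=1$ and $w_j=\kappa_{j1}$. Then $\kappa_{ij}=w_i/w_j$ for all $i\ne j$. By (10), $GW^{-1}$ is symmetric. Hence so are $W(B+D)$ and $WB$. ■

**Theorem 8.** Let Assumption 1 hold.

1. Suppose that, at every $x\in\operatorname{int}X$, all prime factors of $\nabla P(x)$ are thin or symmetrizable. Then the payments (5) are truthful on $\mathcal V$. This is always the case when all decisions are scalar.
2. Otherwise, for every Lagrangian domain there is an $\varepsilon>0$ for which no $\varepsilon$-mechanism exists. □

*Proof:* The diagonal blocks of $\nabla P$ are Hessians, so they are symmetric. Combine Proposition 4 and Lemma 7, and note that a matrix with scalar blocks is thin. ■

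### 3.3 Potential and zero-sum games

The weights in Theorem 8 may depend on $x$. We show that they are constant when there is no cut of rank zero or one.

**Definition 9.** A matrix has *no bottleneck* if all its cuts have rank at least two. The game is a *signed potential game* if there are nonzero constants $w_i$ and a $C^1$ function $\Psi$ such that $\nabla_{x_i}\Psi=w_i\nabla_{x_i}g_i$ on $X$ for all $i$. □

When all $n_i\ge2$, the matrices with no bottleneck form an open dense set. The condition also allows sparse networks, since single blocks may vanish or have rank one.

Weights of equal sign give the weighted potential games of Monderer and Shapley (1996). With mixed signs, the agents with $w_i>0$ minimize $\Psi$ and the others maximize it. Up to positive rescaling and terms independent of an agent's own decision, the game is then zero-sum between two teams.

The next proof adapts the classical argument that a conformal factor between symplectic forms is constant in dimension at least four (see Libermann and Marle, 1987).

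**Lemma 10.** Let $P$ be any $C^2$ vector field on a connected open set $\Omega\subseteq\mathbb R^n$. Suppose that $\nabla P$ is symmetrizable and has no bottleneck at every point of $\Omega$. Then one constant $W$ symmetrizes $\nabla P$ throughout $\Omega$. □

*Proof:* Normalize $w_1=1$. Fix $x\in\Omega$, put $B=\nabla P(x)$, and take a generic $D$. By Lemma 5, all blocks $G_{jk}$ with $j\ne k$ have rank at least two. The identity $G_{1j}=w_jG_{j1}^\top$, used at nearby points with the same $D$, shows that $w_j$ is uniquely determined and $C^1$.

Consider the closed two-forms $\omega_k=d(P_k^\top dx_k)$. For tangent vectors $u,u'$ at $x$, put $s=(B+D)u$ and $s'=(B+D)u'$. Since $D_k$ is symmetric,

$$\omega_k(u,u')=(Bu)_k^\top u_k'-(Bu')_k^\top u_k=s_k^\top u_k'-s_k'^\top u_k.$$

Symmetry of $W\nabla P$ means that $\sum_kw_k\omega_k=0$ on $\Omega$. Taking the exterior derivative gives

$$\sum_{k\ne1}dw_k\wedge\omega_k=0.\tag{12}$$

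Fix $j\ne1$, and restrict to the subspace $L=\{u:s_k=0\text{ for all }k\ne1,j\}$, which has coordinates $(s_1,s_j)$. On $L$ we have $\omega_k=0$ for $k\ne1,j$. Since $G_{jj}$ is symmetric,

$$\omega_j(u,u')=s_j^\top G_{j1}s_1'-s_j'^\top G_{j1}s_1\quad\text{on }L.$$

This form has rank $2\operatorname{rank}G_{j1}\ge4$. By (12), $dw_j\wedge\omega_j=0$ on $L$. If $dw_j$ were nonzero on $L$, then $\omega_j$ would equal $dw_j\wedge\eta$ there for some one-form $\eta$, and would have rank at most two. Hence $dw_j$ vanishes on $L$.

Let $q=G^\top\nabla w_j(x)$. We have shown that $q_j=0$ for every generic $D$. For $k\ne j$, differentiate this identity with respect to $D_k$ in the direction $zz^\top$. This gives

$$(G_{kj}^\top z)(z^\top q_k)=0\quad\text{for all }z.$$

As $G_{kj}\ne0$, we obtain $q_k=0$. Thus $q=0$ and $\nabla w_j(x)=0$. ■

**Theorem 11.** Let Assumption 1 hold. Suppose that $\nabla P$ has no bottleneck at every interior point of $X$, or that the $g_i$ are real analytic and $\nabla P$ has no bottleneck at one interior point. For any Lagrangian domain, the following are equivalent.

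(a) There are truthful payments on $\mathcal V$.

(b) For every $\varepsilon>0$, there is an $\varepsilon$-mechanism on the Lagrangian domain.

(c) The game is a signed potential game.

Moreover, in every signed potential game satisfying Assumption 1, the payments

$$p_i(v)=\frac1{w_i}\Big(\Psi(x)+\sum_{j\ne i}w_jv_j(x_j)\Big)-g_i(x),\qquad x=x^*(v),\tag{13}$$

are truthful on $\mathcal V$. □

*Proof:* Clearly (a) implies (b). Under (c), $\nabla P$ is symmetrizable and hence reciprocal on $\operatorname{int}X$. Proposition 4 then gives (a), with no rank condition.

Assume (b). A matrix with no bottleneck is prime and not thin. By Theorem 8, $\nabla P$ is symmetrizable at each interior point where it has no bottleneck. In the first case, apply Lemma 10 to $\operatorname{int}X$. In the analytic case, apply it to a small ball and extend the symmetry of $W\nabla P$ by analytic continuation. In both cases the Poincaré lemma gives $WP=\nabla\Psi$ on $\operatorname{int}X$, and on $X$ by continuity. This is (c).

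For the last claim, fix $v_{-i}$. Move $x_i(s)$ along a segment starting at $x_i^0$, and put $x(s)=(x_i(s),y(x_i(s)))$. For each $s_0$ and $j\ne i$, the Lipschitz function

$$s\mapsto v_j(x_j(s))+P_j(x(s_0))^\top x_j(s)$$

is minimized at $s_0$. Hence $\frac d{ds}v_j(x_j)=-P_j^\top\dot x_j$ almost everywhere. The first term of (13) therefore has derivative $\Theta_i^\top\dot x_i$ almost everywhere. So (13) differs from (5) by a quantity that depends only on $v_{-i}$. ■

For positive weights, (13) is a weighted Groves payment. We next consider the Euclidean transport cost, so that only the samples and the scalar penalties are private.

**Proposition 12.** Let Assumption 1 hold with real analytic $g_i$. Suppose that, at some interior point, $B=\nabla P$ has no bottleneck and satisfies the following conditions:

(i) each $B_{ii}$ has simple eigenvalues;

(ii) $u^\top B_{ij}z\ne0$ for all $i\ne j$ and all eigenvectors $u$ of $B_{ii}$ and $z$ of $B_{jj}$;

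(iii) $B_{ij}B_{jk}B_{ki}$ is not symmetric for any distinct $i,j,k$.

Then Theorem 11 also holds for the domain with $M_i=I$, arbitrary $\theta_i$, and each $\lambda_i$ in a nonempty open interval. □

When all $n_i\ge2$, these conditions hold for an open dense set of Jacobians.

*Proof:* Only "(b) implies (c)" needs a new argument. The conditions hold on a ball, and we work at any point of this ball. Put $t_l=2\lambda_l$ and $T=\operatorname{diag}(t_lI)_{l\ne i}$. The proof of Proposition 4 and (6) show that

$$\Sigma_i=B_{i,-i}T(I+B_{-i,-i}T)^{-1}B_{-i,i}$$

is symmetric for $t$ in an open set. It is therefore symmetric as a rational function of $t$.

Setting $t_l=0$ for $l\ne j$ shows that $B_{ij}(B_{jj}+rI)^{-1}B_{ji}$ is symmetric identically in $r$. By (i), its residues are the matrices $B_{ij}zz^\top B_{ji}$, where $z$ is a unit eigenvector of $B_{jj}$. With (ii), this gives $B_{ji}^\top z=\kappa(z)B_{ij}z$. Exchanging $i$ and $j$ gives $B_{ji}u=\kappa'(u)B_{ij}^\top u$ for eigenvectors $u$ of $B_{ii}$. Computing $z^\top B_{ji}u$ in both ways and using (ii) yields $\kappa(z)=\kappa'(u)$. Thus $B_{ji}^\top=\kappa_{ij}B_{ij}$ with $\kappa_{ij}\ne0$.

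For distinct $i,j,k$, the coefficient of $t_jt_k$ in $-\Sigma_i$ is $M+\kappa_{ij}\kappa_{jk}\kappa_{ki}M^\top$, where $M=B_{ij}B_{jk}B_{ki}$. By (iii), the product of the three ratios is one. Hence $B$ is symmetrizable, with $w_1=1$ and $w_j=\kappa_{j1}$. Lemma 10 and analytic continuation give (c). ■

### 3.4 Other decision rules

One might hope to avoid Theorem 11 by replacing the DRNE with another solution concept. Let $X=\mathbb R^n$, and let a rule $F(\theta,R)\in\mathbb R^n$ be defined for all types (2) with $R_i\succ0$.

We call $F$ *regular* if each map $F(\cdot,R)$ is a $C^2$ diffeomorphism of $\mathbb R^n$ whose Jacobian has no bottleneck at every point. We call it *non-bossy* if an agent that changes its report without changing its own decision leaves all decisions unchanged (Satterthwaite and Sonnenschein, 1981). Under Assumption 1, the DRNE has both properties if $\nabla P$ has no bottleneck at every point.

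**Theorem 13.** Let $F$ be regular and non-bossy. There are payments satisfying (4) with $\tilde x=F$ and $\varepsilon=0$ if and only if there are nonzero constants $w_i$ and a $C^3$ function $\Psi$ such that, for every profile $v$ of types (2), $F(v)$ is the unique stationary point of

$$\Psi(x)+\sum_iw_iv_i(x_i).\tag{14}$$

□

*Proof:* Suppose that such payments exist, and let $x=F(\theta,R)$. Give agent $i$ a new type $v_i'$ with $R_i'\succ R_i$ and $\theta_i'+R_i'x_i=\theta_i+R_ix_i$. Let $x'$ be the new outcome. Adding the two inequalities (4) gives

$$(v_i'-v_i)(x_i')\le(v_i'-v_i)(x_i).$$

The function $v_i'-v_i$ is strictly convex and minimized at $x_i$. So $x_i'=x_i$, and $x'=x$ by non-bossiness.

Repeat this for every agent. The vector field

$$Q(x)=-F(\cdot,R)^{-1}(x)-Rx$$

is then unchanged when $R$ is replaced by any block-diagonal $R'\succ R$. Any two choices of $R$ have a common strict upper bound, so $Q$ does not depend on $R$. Thus $F(\theta,R)=x$ exactly when $Q(x)+\theta+Rx=0$.

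The argument for (7) shows that $\nabla Q$ is reciprocal. By Lemma 5, it has no bottleneck. Lemmas 7 and 10 and the Poincaré lemma give $WQ=\nabla\Psi$, which is (14).

Conversely, assume (14). Put $Q=W^{-1}\nabla\Psi$ and $G=(\nabla Q+R)^{-1}$. By regularity, $G$ exists for every $R\succ0$. Its block $G_{ii}$ is symmetric. If this block had a negative eigenvalue $-1/\tau$, then adding $\tau I$ to $R_i$ would multiply $\det(\nabla Q+R)$ by $\det(I+\tau G_{ii})=0$. Hence $G_{ii}\succeq0$.

Use the payments (13) with $x=F(v)$. Fix $R_i$ and $v_{-i}$, and let $V(\theta_i)$ be the total cost of agent $i$ under a truthful report. Stationarity gives $\nabla V=F_i$ and $\nabla^2V=-G_{ii}$, so $V$ is concave. Reporting $\theta_i'$ therefore costs

$$V(\theta_i')+(\theta_i-\theta_i')^\top\nabla V(\theta_i')\ge V(\theta_i).$$

Finally, a report $(\theta_i',R_i')$ with outcome $x$ gives the same outcome and payment as the report $(\theta_i'+(R_i'-R_i)x_i,R_i)$. ■

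Mixed signs do occur. For example, take $x_1,x_2\in\mathbb R^2$, $\Psi=\frac12\|x_1\|^2+x_1^\top x_2-\frac12\|x_2\|^2$ and $w=(1,-1)$.

## 4. Illustrative Examples

### 4.1 A single market

Consider a Nash–Cournot game with uncertain unit costs, of the kind used in the experiments of Wang et al. (2025). Let $X_i=\mathbb R$, $M_i=1$, $S=\sum_jx_j$ and $g_i=x_i(S-b_i)$. Put $\gamma_i=\sum_{j\ne i}(1+R_j)^{-1}$. When the other agents respond to $x_i$, we have $dS/dx_i=1/(1+\gamma_i)$. With $x_i^0=0$, the truthful payment (5) is

$$p_i=\frac{\gamma_i}{2(1+\gamma_i)}\,(x_i^*)^2.$$

Without this payment, the derivative of the agent's true robust cost along the response curve is $-\gamma_ix_i^*/(1+\gamma_i)$ at the DRNE. Every agent with $x_i^*\ne0$ then gains by using a slightly larger $\lambda_i$, that is, by understating its risk aversion.

### 4.2 Several markets

Suppose that firms interact separately in several markets, with one scalar decision per market, and that Assumption 1 holds. If the bipartite graph of firms and markets is a forest, deleting firm $i$ separates its markets from each other. Then $\Sigma_i$ is diagonal, and Proposition 4 gives truthful payments. The game need not have a potential.

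One cycle can destroy this property. Let $X_1=X_2=\mathbb R^2$ and

$$g_1=x_1^\top(x_1+x_2),\qquad g_2=x_2^\top(x_2+Ax_1),\qquad A=\operatorname{diag}(1,\alpha),\quad0<\alpha\le1.$$

This game is strongly monotone and has no bottleneck. By Theorem 11, truthful payments exist on a Lagrangian domain exactly when $\alpha=1$.

For $\alpha<1$, the matrix $\Sigma_1=(2I+R_2)^{-1}A$ is nonsymmetric whenever $R_2$ is not diagonal. Some cycle then makes the left side of (7) negative. Scaling that cycle by $\tau$ multiplies the left side by $\tau^2$, while the right side is $O(\tau)$. So there is no $\varepsilon$-mechanism for any finite $\varepsilon$.

With $M_1=M_2=I$, the two markets decouple into scalar games, and the sum of their payments is truthful. Proposition 12 therefore needs a genericity condition.

### 4.3 The role of the private information

Risk aversion alone can always be elicited, by the one-parameter argument of Myerson (1981). Let Assumption 1 hold, and let $v_i=\bar v_i+\rho h_i$, where $\bar v_i$ and $h_i$ are known convex functions. Only $\rho>0$ is private, and it may be a radius or an inverse penalty. Adding two copies of (3) shows that $e(\rho)=h_i(x_i^*(\rho))$ is nonincreasing. Charge

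$$p_i=\int_1^\rho e(s)\,ds-\rho e(\rho)-\bar v_i(x_i^*)-g_i(x^*).$$

A report $\rho'$ then costs $\int_1^{\rho'}e(s)\,ds+(\rho-\rho')e(\rho')$, which is minimized at $\rho'=\rho$.

In the other direction, the positive results can fail outside the form (1). Take two scalar agents, a Euclidean transport cost, and $f_1=g_1+\xi x_1+\xi'x_2$ with private means $\theta$ and $\theta'$. The DRNE does not depend on $\theta'$. The argument for (7) then requires

$$\frac{\partial x_2^*}{\partial\theta}=\frac{\partial x_1^*}{\partial\theta'}=0.$$

This fails at every interior equilibrium with $\partial P_2/\partial x_1\ne0$, even if the nominal game has a potential.

## 5. Conclusion

For smooth, strongly monotone games with additive uncertainty and private quadratic transport costs, we have determined when a distributionally robust Nash equilibrium can be computed truthfully. This is always possible with scalar decisions. In the absence of bottlenecks, it is possible only for weighted potential games and strategically two-team zero-sum games. Strong monotonicity thus makes equilibrium seeking converge, but with vector decisions it usually does not allow honest use of private data to be enforced. Our results concern dominant strategies and unrestricted payments. Budget balance, Bayesian incentives and shared constraints remain to be studied.
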